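# A Sharp Forcing-Term Threshold for the Inexact Gauss-Newton Method with Regular Componentwise Nonlinearities and Restricted Isometry Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the radius of convergence of the inexact Gauss-Newton method for least squares problems in which each residual depends on one linear form. Each equation defines a scalar iteration through its nonlinearity and its leverage, and the cycles of these iterations define a number $v^*$. Distances and forcing terms are measured in variables for which $F'(x^*)$ is an isometry.

Suppose that the scalar iterations are regular (mainly, their steps are comparable to the distance from the root) and that the hat matrix is nearly diagonal on every set of $K$ equations. For a forcing bound $v<v^*$, the method then converges linearly in a ball of radius proportional to $\sqrt K$, even if the residual has small nonzero entries. For $v>v^*$, large incoherent zero-residual problems in which the types of equations recur have periodic sequences at bounded distance from the solution.

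For regular zero-residual Gaussian regression with $m/n\to\alpha>1$, the Euclidean radius is therefore bounded below when $v<v^*$, and has exact order $n^{-1/2}$ when $v^*<v<1$. For a nonlinear model, analyses by nondecreasing Lipschitz averages give $O(n^{-1/2})$ in both cases.

**AMS Subject Classification.** 65H10, 65K05, 60B20.

**Keywords.** Inexact Gauss-Newton method, nonlinear least squares, radius of convergence, forcing terms, restricted convergence domains, leverage.

## 1 Introduction

Consider the nonlinear least squares problem

$$\min \tfrac12\|F(x)\|^2,\qquad F_i(x)=c_i+f_i\big(a_i^T(x-x^*)\big),\quad i=1,\dots,m, \tag{1.1}$$

where $x\in\mathbb R^n$, $f_i\in C^1(\mathbb R)$, $f_i(0)=0$ and $f_i'(0)=1$. The matrix $A=F'(x^*)$ has rows $a_i^T$ and rank $n$, and $A^Tc=0$, so that $x^*$ is stationary. Regression through a link function and robust linear regression lead to such problems.

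Unless stated otherwise, the variables are changed linearly so that $A^TA=I$. Then $(a_i^Ta_j)$ is the hat matrix $AA^\dagger$, and $\|a_i\|^2$ is the *leverage* of equation $i$.

Put $M(x)=F'(x)^TF'(x)$ and $N(x)=x-F'(x)^\dagger F(x)$. Fix $v\in[0,1)$ and $p\in\{0,1,2\}$. The inexact Gauss-Newton method (IGNM) may take any $x_{k+1}$ such that

$$\big\|M(x_k)^{p/2}\big(x_{k+1}-N(x_k)\big)\big\|\le v\,\big\|M(x_k)^{p/2}\big(x_k-N(x_k)\big)\big\|. \tag{1.2}$$

If $r_k$ is the residual of the normal equations, this is the scaled control $\|P_kr_k\|\le v\|P_kF'(x_k)^TF(x_k)\|$ with $P_k=M(x_k)^{p/2-1}$. The case $p=2$ is the usual residual test. The case $p=1$ does not depend on the choice of variables. The case $p=0$ contains the inexact Gauss-Newton-like methods of [1, 3, 7], run in the present variables. Indeed, their conditions

$$\theta_k\,\mathrm{Cond}(P_kM)\le\vartheta,\qquad \|B_k^{-1}M\|\le\omega_1,\qquad \|B_k^{-1}M-I\|\le\omega_2$$

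imply (1.2) with $p=0$ and $v=\omega_1\vartheta+\omega_2$.

Local convergence of inexact Newton methods for every forcing bound below one goes back to Dembo, Eisenstat and Steihaug [5], and scaled controls to Morini [13]. Explicit balls for IGNM were given by Chen [3] and by Ferreira, Gonçalves and Oliveira [7]. Argyros and George [1] enlarged the ball by computing Lipschitz averages on a restricted domain. Their aim, a larger choice of initial points, motivates this work. For a nonlinear problem of the form (1.1), however, a single equation already limits all these radii (Remark 3.3).

Larger domains are known for phase retrieval. Gao and Xu [8] use fresh data at each step. Huang [9] follows the iterates from a spectral initial point when $m\gtrsim n\log^3n$. Huang and Wang [10] treat coded diffraction patterns by estimates uniform over subsets of equations. In the opposite direction, Liu, Wang and Wu [11] show that one measurement can destroy one-point convexity near the solution. I know of no earlier criterion that decides, for general nonlinearities and forcing terms, when the Lipschitz radius has the correct order.

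The criterion given here restricts the domain equation by equation. At any point of a large ball, only a few equations lie outside their nearly linear range, and these hardly interact.

A *type* is a pair $(f,h)$ with $f$ as above and $0<h<1$. Define

$$\mu(u)=1-h+hf'(u)^2,\qquad \Psi(u)=\frac{hf'(u)\,\big(uf'(u)-f(u)\big)}{\mu(u)},\qquad d(u)=u-\Psi(u). \tag{1.3}$$

Thus $\Psi$ is the Gauss-Newton map of $u\mapsto(\sqrt{1-h}\,u,\ \sqrt h\,f(u))$. It describes one nonlinear equation of leverage $h$ when all other equations are linear. Set

$$v_p^*(f,h)^2=\inf\ \frac{\sum_{j=1}^J\mu(u_j)^p\,\big(u_{j+1}-\Psi(u_j)\big)^2}{\sum_{j=1}^J\mu(u_j)^p\,d(u_j)^2}. \tag{1.4}$$

The infimum runs over all *cycles*, that is, all $J\ge1$ and real $u_1,\dots,u_{J+1}$ with $u_{J+1}=u_1$, for which the denominator is nonzero. The choice $J=1$ shows that $v_p^*\le1$.

We prove that (1.4) is the exact threshold for regular types and restricted isometry designs, as defined in Section 2. Below it, the radius grows at least like the square root of the order of the isometry (Theorem 3.1). Above it, the radius stays bounded for incoherent zero-residual problems in which the type recurs (Theorem 3.2).

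Section 2 contains the scalar lemmas and a decoupling lemma. The two theorems are proved in Section 3. Section 4 applies them to Gaussian regression and to examples, including the quadratic nonlinearity of [1]. Section 5 concludes.

## 2 Auxiliary Results

We write $U(x,r)$ for the open ball and $\Psi^j$ for the $j$-th iterate of $\Psi$. Throughout, all nonlinearities satisfy a center-Lipschitz condition on a restricted interval, with a common constant $L_0>0$:

$$|f'(u)-1|\le L_0|u|\qquad\text{for }|u|\le 1/L_0. \tag{2.1}$$

On this interval $|f'|\le2$ and $|uf'-f|\le\frac32L_0u^2$. Hence

$$|f'(u)^2-1|\le3L_0|u|,\qquad \big|f'(u)\big(uf'(u)-f(u)\big)\big|\le3L_0u^2\qquad(|u|\le1/L_0). \tag{2.2}$$

A family of types is *regular* if there is $\lambda\in(0,1)$ such that each member satisfies

$$h\le1-\lambda,\qquad \lambda\le \frac{d(u)}u\le\frac1\lambda\quad(u\ne0),\qquad\text{and, if }p>0,\quad |f'|\le\frac1\lambda. \tag{2.3}$$

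Use (2.2) for $|u|\le1/L_0$ and (2.3) elsewhere. This gives, for a regular family and a constant $C=C(L_0,\lambda)$,

$$|\Psi(u)|\le C\min\{|u|,u^2\},\qquad|\mu(u)^p-1|\le C\min\{1,|u|\},\qquad\mu(u)^pd(u)^2\ge\lambda^4u^2. \tag{2.4}$$

The first lemma provides the majorizing function. It is constructed as the "required supply" of Willems [15].

**LEMMA 2.1.** *Let $(f,h)$ satisfy (2.3), and let $0<\bar v\le v_p^*(f,h)$. There is $W:\mathbb R\to\mathbb R$ such that, for all $u,u'$,*

$$\bar v^2\lambda^4u^2\le W(u)\le u^2,\qquad W(u')-W(u)\le\mu(u)^p\big[(u'-\Psi(u))^2-\bar v^2d(u)^2\big]. \tag{2.5}$$

*Proof.* We first show that every orbit of $\Psi$ tends to $0$. By (2.3), the only fixed point is $0$. Any other periodic orbit would make (1.4) vanish, so there is none. For $j\ge1$, the quotient $\Psi^j(u)/u$ is therefore never $1$. It tends to $0$ as $u\to0$, so it is less than $1$ for all $u\neq0$.

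Consequently the positive terms of an orbit decrease and its negative terms increase. The orbit is thus bounded and has at most two limit points. The map $\Psi$ permutes these points, so they are periodic and equal $0$.

Denote the right side of the last inequality in (2.5) by $\ell(u,u')$. By (1.4), the sum of $\ell$ along any cycle is nonnegative. Define

$$W(u)=\inf\Big\{\sum_{j=0}^{J-1}\ell(u_j,u_{j+1}):\ J\ge1,\ u_0=0,\ u_J=u\Big\}.$$

Then $-\ell(u,0)\le W(u)\le\ell(0,u)=u^2$, and $W(u')\le W(u)+\ell(u,u')$. In particular,

$$W(\Psi(u))\le W(u)-\bar v^2\mu(u)^pd(u)^2. \tag{2.6}$$

It follows that $W(u)\ge W(\Psi^j(u))\ge-\ell(\Psi^j(u),0)\to0$. Thus $W\ge0$, and (2.6) with (2.4) gives the lower bound. ∎

The next lemma helps to evaluate the threshold.

**LEMMA 2.2.** *Let $(f,h)$ be a type.*

*(i) If $\Psi(u)+\sigma u$ is nondecreasing for some $\sigma\in[0,1)$, then $v_0^*\ge(1-\sigma)/(1+\sigma)$. Moreover, $v_0^*=1$ if and only if $\Psi$ is nondecreasing.*

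*(ii) If $|\Psi(u)|\le q|u|$ for all $u$, with $q<1$, then $v_0^*\ge(1-q)/(1+q)$. If $f'$ is bounded, then $v_p^*\ge(\inf\mu/\sup\mu)^{p/2}v_0^*$.*

*(iii) Suppose that $\limsup_{|u|\to\infty}|\Psi(u)/u|<1$ and that $0$ is the only fixed point of $\Psi^2$. Then the type is regular for $p=0$, and $v_0^*>0$.*

*Proof.* For a cycle, let $\xi$ and $d$ be the vectors with entries $\xi_j=u_{j+1}-\Psi(u_j)$ and $d_j=d(u_j)$.

(i) The rearrangement inequality, applied to $\Psi(u)+\sigma u$, gives

$$\|\xi\|^2-\|d\|^2=2\sum_j\Psi(u_j)(u_j-u_{j+1})\ge-\sigma\sum_j(u_j-u_{j+1})^2\ge-\sigma(\|\xi\|+\|d\|)^2.$$

Division by $\|\xi\|+\|d\|$ yields the bound. For $J=2$, the left side equals $2(u_1-u_2)(\Psi(u_1)-\Psi(u_2))$. It is negative for some pair if $\Psi$ is not nondecreasing.

(ii) We have $\|\xi\|\ge(1-q)\|u\|$ and $\|d\|\le(1+q)\|u\|$. The second assertion is immediate from (1.4).

(iii) Choose $q\in(0,1)$ and $0<r<R$ such that $|\Psi(u)|\le q\max\{|u|,R\}$ for all $u$, and $|\Psi(u)|\le q|u|$ for $|u|\le r$. The function $d(u)/u$ is continuous and nonzero for $u\ne0$. It lies in $[1-q,1+q]$ unless $r<|u|<R$. This proves regularity.

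Coppel's theorem [4] states that all orbits of a continuous self-map of a compact interval converge if the map has no point of exact period two. Hence orbits in $[-R,R]$ tend to $0$. By compactness they enter $(-r,r)$ in a bounded number of steps. So only boundedly many steps of any orbit fail to contract by $q$, and $|\Psi^j(u)|\le Cq^j|u|$ for all $j$ and $u$.

Fix $\bar q\in(q,1)$ and put $Z(u)=\sup_{j\ge0}\bar q^{-j}|\Psi^j(u)|$. Only boundedly many $j$ matter in this supremum. Therefore $Z$ is continuous, and $Z(u)=|u|$ when $|u|$ is small or large. Also

$$|u|\le Z(u)\le C|u|,\qquad Z(\Psi(u))\le\bar qZ(u).$$

Choose $\eta>0$ with $(1+\eta)\bar q<1$. By uniform continuity, there is $\eta'>0$ such that $Z(y+t)\le(1+\eta)Z(y)$ whenever $|t|\le\eta'|y|$. For all other $t$ we have $Z(y+t)\le C'|t|$. Thus

$$Z(u_{j+1})\le(1+\eta)\bar q\,Z(u_j)+C'|\xi_j|.$$

Minkowski's inequality over the cycle gives $\|u\|\le C''\|\xi\|$. Since $\|d\|\le\|u\|/\lambda$, we obtain $v_0^*>0$. ∎

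Now assign a number $h_i\in(0,1)$ to equation $i$, and let $\mu_i,\Psi_i,d_i$ belong to the type $(f_i,h_i)$. For a set $S$ of indices, let $Q_S$ have the columns $a_i/\sqrt{h_i}$, $i\in S$. We shall use the restricted isometry condition of Candès and Tao [2]:

$$\|Q_S^TQ_S-I\|\le\delta\qquad\text{whenever }|S|\le K. \tag{2.7}$$

It says that principal blocks of the hat matrix of order at most $K$ are close to $\mathrm{diag}(h_i)$.

**LEMMA 2.3.** *Let $e=x-x^*$ and $u_i=a_i^Te$. Let $S$ be a set of indices and $Q=Q_S$. Suppose that $\|Q^TQ-I\|\le\delta$, that $h_i\le1-\lambda$ for $i\in S$, and that $|u_i|\le\tau$ for $i\notin S$. Suppose also that*

$$\varepsilon:=\delta+L_0\tau+L_0\|c\|_\infty\le\lambda/6.$$

*Put $\psi=(\Psi_i(u_i)/\sqrt{h_i})_{i\in S}$ and $D=\mathrm{diag}(\mu_i(u_i)-1)_{i\in S}$. Then, with $C=C(\lambda)$,*

$$\|M(x)-I-QDQ^T\|\le3\varepsilon,\qquad M(x)\succeq\tfrac\lambda2I,\qquad\|N(x)-x^*-Q\psi\|\le C\varepsilon(\|e\|+\|\psi\|). \tag{2.8}$$

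*Proof.* We omit the arguments $x$ and $u_i$. Since $\sum_i a_ia_i^T=I$,

$$M=I+QDQ^T+E,\qquad E=\sum_{i\notin S}(f_i'^2-1)a_ia_i^T.$$

By (2.2), $\|E\|\le3L_0\tau$. Since $D\succeq-(1-\lambda)I$, we get $M\succeq(\lambda-3\varepsilon)I$. This proves the first two assertions.

The normal equations and $A^Tc=0$ give

$$M(N-x^*)=Q(I+D)\psi+\zeta-\chi,$$

where

$$\zeta=\sum_{i\notin S}f_i'\,(u_if_i'-f_i)\,a_i,\qquad\chi=\sum_ic_i(f_i'-1)a_i.$$

Put $\tilde e=Q(Q^TQ)^{-1}\psi$. Then $Q^T\tilde e=\psi$ and $\|\tilde e-Q\psi\|\le2\delta\|\psi\|$. When we subtract $M\tilde e$, the possibly large matrix $D$ cancels:

$$M(N-x^*-\tilde e)=(Q\psi-\tilde e)-E\tilde e+\zeta-\chi. \tag{2.9}$$

By (2.2), $\|\zeta\|\le3L_0\tau\|e\|$.

To estimate $\chi$, write it as $A^Ty+F'(x)^Ty'$. Here $(y_i,y_i')=(c_i(f_i'-1),0)$ if $|u_i|\le1/L_0$, and $(y_i,y_i')=(-c_i,c_i)$ otherwise. In both cases $|y_i|,|y_i'|\le L_0\|c\|_\infty|u_i|$. Finally, $\|M^{-1}\|\le2/\lambda$ and $\|M^{-1}F'(x)^T\|\le\sqrt{2/\lambda}$. The last assertion now follows from (2.9). ∎

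## 3 Local convergence analysis

We first treat forcing terms below the threshold.

**THEOREM 3.1.** *Let $\mathcal T$ be a regular family, let $v^*=\inf_{\mathcal T}v_p^*$, and suppose that $0\le v<v^*$. There are $\delta,\rho,C>0$ and $q<1$, depending only on $L_0,\lambda,v,v^*$, with the following property.*

*Let $m,n,K$ be arbitrary. Suppose that $(f_i,h_i)\in\mathcal T$ for every $i$, that (2.7) holds, and that $\|c\|_\infty\le\delta$. Then for every $x_0\in U(x^*,\rho\sqrt K)$ and every choice of steps satisfying (1.2), each $F'(x_k)$ has full rank, and*

$$\|x_k-x^*\|\le Cq^k\|x_0-x^*\|. \tag{3.1}$$

*Proof.* Constants implied by $O(\cdot)$ depend only on $L_0$ and $\lambda$. We take $\delta$ sufficiently small throughout. Let $W_i$ be given by Lemma 2.1 with $\bar v=v^*$.

*Step 1: the majorizing function.* For $e\in\mathbb R^n$ put $u_i=a_i^Te$ and $S(e)=\{i:|u_i|>\delta\}$. Let $\bar u_i=u_i$ on $S(e)$, and $\bar u_i=0$ elsewhere. Define

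$$\mathcal B(e)=\|e\|^2-\sum_i\frac{\bar u_i^2}{h_i},\qquad V(e)=\mathcal B(e)+\sum_i\frac{W_i(\bar u_i)}{h_i}.$$

Suppose that $\|e\|\le\delta\sqrt K$. Since $\sum_i u_i^2=\|e\|^2$, we have $|S(e)|\le K$. By (2.7), $\mathcal B(e)\ge-\delta\|e\|^2$. Hence, for $0\le\theta\le\theta'\le1$,

$$\theta'\mathcal B(e)+\theta\sum_i\frac{\bar u_i^2}{h_i}=\theta\|e\|^2+(\theta'-\theta)\mathcal B(e)\ge(\theta-\delta)\|e\|^2. \tag{3.2}$$

With $\theta_0=v^{*2}\lambda^4$, inequalities (2.5) and (3.2) give

$$\tfrac12\theta_0\|e\|^2\le V(e)\le\|e\|^2\qquad\text{for }\|e\|\le\delta\sqrt K. \tag{3.3}$$

*Step 2: the two sides of (1.2).* Let $x=x^*+e$ with $\|e\|\le\delta\sqrt K$. Apply Lemma 2.3 with $S=S(e)$ and $\tau=\delta$. By (2.4) and (2.7), $\|\psi\|=O(\|e\|)$. So $M=M(x)$ is invertible and

$$N(x)-x^*=Q\psi+O(\delta\|e\|).$$

If $p>0$, then $D$ is bounded by (2.3). Thus $M^p$ and its inverse are bounded for every $p\in\{0,1,2\}$. Any admissible next iterate $x^*+e^+$ therefore satisfies

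$$\|e^+\|\le C_1\|e\|,\qquad C_1=C_1(L_0,\lambda)\ge1. \tag{3.4}$$

We also have

$$M^p=I+Q\big((I+D)^p-I\big)Q^T+O(\delta).$$

This is trivial for $p=0$ and is (2.8) for $p=1$. For $p=2$ it follows by squaring and using $Q^TQ=I+O(\delta)$.

For $z\in\{e,e^+\}$, condition (2.7) gives

$$\|z-Q\psi\|^2=\|z\|^2-\|Q^Tz\|^2+\|Q^Tz-\psi\|^2+O(\delta\|e\|^2)$$

and $Q^T(z-Q\psi)=Q^Tz-\psi+O(\delta\|e\|)$. From now on, evaluate $\mu_i,\Psi_i,d_i$ at $\bar u_i$. Combining these estimates, we obtain

$$\big\|M^{p/2}(x^*+z-N(x))\big\|^2=\|z\|^2+\sum_i\frac{\mu_i^p\,(a_i^Tz-\Psi_i)^2-(a_i^Tz)^2}{h_i}+O(\delta\|e\|^2). \tag{3.5}$$

The terms with $i\notin S$ vanish, because there $\mu_i=1$ and $\Psi_i=0$.

For $z=e$, the main term of (3.5) is $\mathcal B(e)+\sum_i\mu_i^pd_i^2/h_i$.

For $z=e^+$, replace $u_i^+=a_i^Te^+$ in the sum by its truncation $\bar u_i^+$. This affects only the indices with $|u_i^+|\le\delta<|u_i|$. By (2.4), the corresponding numerator changes by

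$$\big|(\mu_i^p-1)(u_i^+)^2-2\mu_i^pu_i^+\Psi_i\big|=O(\delta u_i^2).$$

The total change is $O(\delta\|Q^Te\|^2)=O(\delta\|e\|^2)$. Therefore (1.2) implies

$$\mathcal B(e^+)+\sum_i\frac{\mu_i^p(\bar u_i^+-\Psi_i)^2}{h_i}\le v^2\Big(\mathcal B(e)+\sum_i\frac{\mu_i^pd_i^2}{h_i}\Big)+O(\delta\|e\|^2). \tag{3.6}$$

*Step 3: decrease of $V$.* Apply (2.5) to each pair $(\bar u_i,\bar u_i^+)$, divide by $h_i$, sum over $i$, and use (3.6). The result is

$$V(e^+)-V(e)\le-(1-v^2)\mathcal B(e)-(v^{*2}-v^2)\sum_i\frac{\mu_i^pd_i^2}{h_i}+O(\delta\|e\|^2).$$

Put $\theta_1=(v^{*2}-v^2)\lambda^4$, which is at most $1-v^2$. By (2.4) and (3.2), the right side is at most $-\frac12\theta_1\|e\|^2$ for small $\delta$. By (3.3),

$$V(e^+)\le q^2V(e),\qquad q^2=1-\tfrac12\theta_1. \tag{3.7}$$

*Step 4: induction.* Set $C=\sqrt{2/\theta_0}$, $\rho=\delta/(CC_1)$ and $e_k=x_k-x^*$. Suppose that (3.1) holds up to the index $k$. By (3.4), the vectors $e_0,\dots,e_{k+1}$ all have norm at most $\delta\sqrt K$. Then (3.3) and (3.7) give

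$$\tfrac12\theta_0\|e_{k+1}\|^2\le V(e_{k+1})\le q^{2k+2}\|e_0\|^2.$$

This is (3.1) for $k+1$. ∎

For the converse, consider a sequence of problems (1.1) with $c=0$ and a common $L_0$. Call the sequence *incoherent* if $\max_{i\ne j}|a_i^Ta_j|\to0$. Say that the type $(f,h)$ *recurs* if, for every fixed $J$, one can select $J$ distinct equations in each sufficiently late problem such that $\|a_i\|^2\to h$, and $f_i\to f$, $f_i'\to f'$ locally uniformly.

The proof of part (a) below places the shifts of one cycle in different equations. Sums of shifted signals are used in a related way in robust control [12].

**THEOREM 3.2.** *Let $(f,h)$ recur in an incoherent sequence of zero-residual problems. Suppose that either*

*(a) $v>v_p^*(f,h)$, or*

*(b) $v\ge0$ and $\Psi^2(u)/u>1$ for some $u\ne0$.*

*Then there is $C=C(f,h,p,v)$ such that every sufficiently late problem has a periodic sequence satisfying (1.2) and $0<\|x_k-x^*\|\le C$.*

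*Proof.* For the selected equations take $h_i=\|a_i\|^2$, and put $\lambda=(1-h)/2$.

(a) Choose a cycle $t_1,\dots,t_J$ whose quotient in (1.4) is less than $v^2$, and extend it periodically. Select $J$ equations and number them $S=\{1,\dots,J\}$. Define

$$x_k=x^*+h^{-1/2}Q_S\,(t_{k+1},\dots,t_{k+J})^T.$$

By incoherence, $Q_S^TQ_S\to I$. Moreover, $a_i^T(x_k-x^*)$ tends to $t_{k+i}$ for $i\in S$, and tends to $0$ uniformly for $i\notin S$. Lemma 2.3 gives

$$N(x_k)=x^*+h^{-1/2}Q_S\big(\Psi(t_{k+i})\big)_{i\in S}+o(1),\qquad Q_S^TM(x_k)^pQ_S\to\mathrm{diag}\big(\mu(t_{k+i})^p\big).$$

For each $k$, the squares of the two norms in (1.2) therefore tend to the numerator and the denominator of (1.4), both divided by $h$. Only $J$ values of $k$ need checking, so (1.2) eventually holds for all $k$. Finally, $\|x_k-x^*\|^2\to h^{-1}\sum_j t_j^2>0$.

(b) Since $\Psi^2(u)/u\to0$ as $u\to0$, there is a compact interval $\mathcal I$, not containing $0$, at whose endpoints $\Psi^2(t)-t$ has opposite signs. Select one equation, say $S=\{1\}$, and write

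$$x-x^*=t\,a_1/h_1+w,\qquad w\perp a_1.$$

Let $R=1+\max_{t\in\mathcal I}(|t|+|\Psi(t)|)$, and consider $|t|\le R$ and $\|w\|\le\eta$. For small $\eta$, Lemma 2.3 applies with $\delta=0$ and $\tau=\eta+o(1)$.

In (2.9) we now have $\chi=0$ and $\tilde e=Q\psi=\Psi_1(t)a_1/h_1$. Incoherence and $\sum_i(a_i^Ta_1)^2\le1$ imply $\sum_{i\ne1}(a_i^Ta_1)^4\to0$. Hence, by (2.2),

$$\|\zeta\|\le3L_0\Big(\sum_{i\ne1}u_i^4\Big)^{1/2}\le6L_0\eta^2+o(1),\qquad\|E\tilde e\|\le3L_0\|e\|\max_{i\ne1}|a_i^T\tilde e|=o(1).$$

It follows that, uniformly in $t$ and $w$,

$$\big\|N(x)-x^*-\Psi(t)a_1/h_1\big\|\le12L_0\eta^2/\lambda+o(1).$$

Fix $\eta$ small enough and pass to a sufficiently late problem. Then $N^2$ is defined and continuous on $\mathcal I\times\{\|w\|\le\eta\}$. Its value $(t'',w'')$ satisfies $\|w''\|\le\eta$. At the endpoints of $\mathcal I$, the number $t''-t$ has the sign of $\Psi^2(t)-t$.

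Choose $\sigma=\pm1$ so that $\sigma(t''-t)$ points into $\mathcal I$ at both endpoints, and let $\pi$ be the projection onto $\mathcal I$. By Brouwer's theorem, the map

$$(t,w)\mapsto\big(\pi(t+\sigma(t''-t)),\,w''\big)$$

has a fixed point. Its first coordinate cannot be an endpoint, so $t''=t$ and $w''=w$. This is a periodic orbit of the exact method at bounded, nonzero distance from $x^*$. It satisfies (1.2) for every $v\ge0$. ∎

**REMARK 3.3.** The analyses in [1, 3, 7] bound $\|F'(x)-F'(x^*)\|$ by $\int_0^{\|x-x^*\|}\mathcal L_0$ with $\mathcal L_0$ nondecreasing. Their radii $r_0$ satisfy $\beta\int_0^{r_0}\mathcal L_0\le1$, where $\beta=\|F'(x^*)^\dagger\|$.

Take $u$ with $f_i'(u)\ne1$, and let $x=x^*+ua_i/\|a_i\|^2$. Row $i$ of $F'(x)-F'(x^*)$ has norm $\|a_i\||f_i'(u)-1|$. Convexity of the integral then gives, in any system of variables,

$$r_0\le\frac{|u|}{\|a_i\|}\max\Big\{1,\ \frac1{\beta\|a_i\|\,|f_i'(u)-1|}\Big\}. \tag{3.8}$$

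In our variables, one fixed nonlinear equation of leverage bounded below thus keeps $r_0$ bounded, whereas Theorem 3.1 gives $\rho\sqrt K$. Also, those analyses restrict $\|c\|_2$, while Theorem 3.1 restricts only $\|c\|_\infty$.

**REMARK 3.4.** (a) Let $c=0$. For small $\|e\|$, Lemma 2.3 with $S=\emptyset$ and $\tau=\|e\|$ gives $\|e^+\|\le(v+O(\|e\|))\|e\|$. So for every $v<1$ the radius is bounded below by a constant depending only on $v$ and $L_0$. Theorem 3.2 therefore determines its exact order.

(b) Condition (b) of Theorem 3.2 holds if $\Psi(u_0)/u_0>1$ for some $u_0$. It also holds if $f$ is odd and $\Psi(u_0)/u_0<-1$. Indeed, put $\Phi=\Psi$ or $\Phi=-\Psi$, respectively, so that $\Phi^2=\Psi^2$. Some $u$ strictly between $0$ and $u_0$ has $\Phi(u)=u_0$, and then $\Phi^2(u)/u>1$.

## 4 Applications and Examples

We return to the original variables and consider

$$F_i(x)=\phi(g_i^Tx)-\phi(g_i^Tx^*), \tag{4.1}$$

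where $\phi\in C^1(\mathbb R)$ and $g_1,\dots,g_m$ are independent standard Gaussian vectors in $\mathbb R^n$. Let $n\to\infty$ with $m/n\to\alpha\in(1,\infty)$. The vector $x^*$ is deterministic and has fixed Euclidean norm.

The numbers $s_i=g_i^Tx^*$ have support $\Sigma=\mathbb R$, or $\Sigma=\{0\}$ if $x^*=0$. After a translation, the second case covers the residuals $\phi(g_i^Tx-b_i)-\phi(0)$ of a consistent linear system.

Assume that $|\phi'|$ is bounded above and away from zero on $\Sigma$. Let $\gamma>0$ be the unique solution of

$$\mathbb E\,\frac{\gamma\phi'(s_1)^2}{1+\gamma\phi'(s_1)^2}=\frac1\alpha,$$

and define the types

$$f_s(u)=\phi\Big(s+\frac u{\phi'(s)}\Big)-\phi(s),\qquad h_s=\frac{\gamma\phi'(s)^2}{1+\gamma\phi'(s)^2},\qquad s\in\Sigma. \tag{4.2}$$

As before, (2.1) is assumed with a common $L_0$. Problem (4.1) has the form (1.1) with $a_i=\phi'(s_i)g_i$ and $f_i=f_{s_i}$.

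The next lemma is a block form of a familiar leave-one-out computation; compare [6].

**LEMMA 4.1.** *Let $\Pi=AA^\dagger$. For each $\delta>0$ there is $\kappa>0$ such that, with probability tending to one,*

$$\|\Pi_{SS}-\mathrm{diag}(h_{s_i})_{i\in S}\|\le\delta\qquad\text{whenever }|S|\le\kappa n.$$

*Proof.* Put $w_i=\phi'(s_i)^2$ and $H_S=\sum_{i\notin S}w_ig_ig_i^T$. Let $G_S$ have the rows $g_i^T$, $i\in S$. There are at most $e^{\epsilon(\kappa)n}$ sets $S$, where $\epsilon(\kappa)\to0$ as $\kappa\to0$.

The singular values of an $m'\times n$ standard Gaussian matrix, $m'\ge n$, lie within $\sqrt n+t$ of $\sqrt{m'}$ with probability at least $1-2e^{-t^2/2}$ [14]. A union bound therefore gives $\nu>0$, independent of small $\kappa$, such that with probability tending to one

$$\nu nI\preceq H_S\preceq\nu^{-1}nI\qquad\text{for all }|S|\le\kappa n. \tag{4.3}$$

The matrices $G_S$ and $H_S$ are independent, and $G_S^Ty$ is standard Gaussian for each fixed unit vector $y$. Condition on an $H_S$ with $H_S\succeq\nu nI$. Bernstein's inequality [14] gives, for $0<\eta\le1$,

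$$\mathbb P\big(|y^TG_SH_S^{-1}G_S^Ty-\operatorname{tr}H_S^{-1}|>\eta\big)\le2e^{-\nu'\eta^2n},$$

where $\nu'>0$ depends only on $\nu$. Take a union bound over $S$ and over a $\frac14$-net of at most $9^{|S|}$ unit vectors. For $\kappa$ small in terms of $\eta$, with probability tending to one,

$$\|G_SH_S^{-1}G_S^T-(\operatorname{tr}H_S^{-1})I\|\le2\eta\qquad\text{for all }|S|\le\kappa n.$$

The matrix $H_S^{-1}-H_\emptyset^{-1}$ is positive semidefinite, with rank at most $|S|$ and norm at most $1/(\nu n)$. So $\operatorname{tr}H_S^{-1}$ differs from $\gamma_n:=\operatorname{tr}H_\emptyset^{-1}$ by at most $\kappa/\nu$.

The Woodbury identity reads $\Pi_{SS}=I-(I+A_SH_S^{-1}A_S^T)^{-1}$, where $A_S$ consists of the rows of $A$ in $S$. The map $X\mapsto(I+X)^{-1}$ is $1$-Lipschitz on positive semidefinite matrices. Hence

$$\Big\|\Pi_{SS}-\mathrm{diag}\Big(\frac{\gamma_nw_i}{1+\gamma_nw_i}\Big)_{i\in S}\Big\|\le(2\eta+\kappa/\nu)\sup_\Sigma\phi'^2.$$

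Here $\eta$ and $\kappa$ can be arbitrarily small. Applying the bound to singletons and using $\operatorname{tr}\Pi=n$, we find that $\frac1m\sum_i\gamma_nw_i/(1+\gamma_nw_i)\to1/\alpha$ in probability. Monotonicity in $\gamma_n$ and the law of large numbers give $\gamma_n\to\gamma$ in probability, which completes the proof. ∎

Let $r_n(v)$ be the radius of the largest Euclidean ball about $x^*$, in the original variables, from which all IGNM sequences are well defined and converge to $x^*$. The test (1.2) is still understood in the normalized variables. This convention makes no difference if $p=1$ or $v=0$.

**COROLLARY 4.2.** *For problem (4.1) under the preceding assumptions, put $v^*=\inf_{s\in\Sigma}v_p^*(f_s,h_s)$. The following statements hold with probability tending to one, with $C$ independent of $n$.*

*(a) If the family (4.2) is regular and $0\le v<v^*$, then $r_n(v)\ge1/C$.*

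*(b) If $v^*<v<1$, then $n^{-1/2}/C\le r_n(v)\le Cn^{-1/2}$.*

*(c) If some type in (4.2) satisfies $\Psi^2(u)/u>1$ at some $u\neq0$, then the bounds in (b) hold for every $v\in[0,1)$.*

*Proof.* By (4.3) with $S=\emptyset$, the normalized norm is comparable to $\sqrt n$ times the Euclidean norm. The numbers $h_s$ are bounded below, so Lemma 4.1 gives (2.7) for any fixed $\delta$, with $K$ proportional to $n$. Part (a) follows from Theorem 3.1.

Lemma 4.1 also gives incoherence, and $\max_i|\Pi_{ii}-h_{s_i}|\to0$, in probability. For fixed $s\in\Sigma$ and $J$, the $J$ values $s_i$ nearest to $s$ tend to $s$ in probability. Every subsequence thus has a further subsequence along which the hypotheses of Theorem 3.2 hold almost surely. The constant in that theorem is deterministic, so the upper bounds in (b) and (c) follow. The lower bounds follow from Remark 3.4(a). ∎

By (3.8), the radii of [1, 3, 7] are $O(n^{-1/2})$ here, with probability tending to one, whenever $\phi$ is not affine. In case (a) they fall short of the true radius by a factor of order at least $\sqrt n$.

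**EXAMPLE 4.3 (monotone links).** Let $x^*\ne0$ and $1\le\phi'\le\Lambda$, and let $\phi''$ be continuous and bounded. Put $t=u/\phi'(s)$, $P=\phi'(s+t)$ and $\bar P=(\phi(s+t)-\phi(s))/t$. Then

$$1-\frac{\Psi(u)}u=\frac{1+\gamma P\bar P}{1+\gamma P^2},\qquad1+\frac{\Psi(u)}u=\frac{1+\gamma(2P^2-P\bar P)}{1+\gamma P^2}. \tag{4.4}$$

The first quotient lies in $[1/\Lambda,\Lambda]$. So the family is regular for every $\alpha>1$ and every $p$, and Corollary 4.2 decides every $v\ne v^*$.

We have $\gamma\le1/(\alpha-1)$ and $2P^2-P\bar P\ge-\Lambda^2/8$. Lemma 2.2(ii) therefore gives $v^*>0$ when $\alpha>1+\Lambda^2/8$.

If $\phi''(s)\ne0$, then $\Psi(u)\sim\frac12h_sf_s''(0)u^2$ near $0$, so $\Psi$ is not monotone. By Lemma 2.2(i), for $p=0$ every such non-affine link has $v^*<1$. Thus for $\alpha>1+\Lambda^2/8$ the transition occurs strictly inside the classical range $0\le v<1$.

In the next two examples $x^*=0$, $\phi=f$ and $p=0$. Then $h=1/\alpha$ and $\gamma=1/(\alpha-1)$, and (4.4) holds with $P=f'(u)$ and $\bar P=f(u)/u$.

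**EXAMPLE 4.4 (quadratic nonlinearity).** Let $f(u)=u+\frac L2u^2$ with $L>0$. For $L=e-1$ this is the second component of [1, Example 4.5]. Since $\bar P=(1+P)/2$,

$$\min P\bar P=-\tfrac18,\qquad\min(2P^2-P\bar P)=-\tfrac1{24},\qquad\lim_{|u|\to\infty}\Psi(u)/u=\tfrac12.$$

If $\alpha>9/8$, then $\sup|\Psi(u)/u|<1$. By Lemma 2.2(ii), $v^*>0$, and the exact method has a radius bounded below. If $1<\alpha<9/8$, then $\Psi(u)/u>1$ somewhere. By Remark 3.4(b), the radius has order $n^{-1/2}$. The critical ratio is $9/8$ for every $L$.

For $\alpha=2$ we have $L\Psi=P/2-P^2/(1+P^2)$, so $\Psi'\ge\frac12-\frac{3\sqrt3}8$. The cycle $(0,-1/(2L))$ has the quotient $101/121$ in (1.4). With Lemma 2.2(i), this gives $0.73<v^*<0.92$.

**EXAMPLE 4.5 (odd nonlinearities).** The same argument gives the following critical ratios for the exact method.

- For $f=\sin$, we have $P\bar P=\sin(2u)/(2u)$ and $2P^2-P\bar P\ge-1/8$. The critical ratio is $1-\min_t(\sin t)/t\approx1.217$.
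- For $f=\tanh$, we have $P\bar P>0$. The critical ratio is $1+\max_u(P\bar P-2P^2)\approx1.044$. Here the scalar obstruction is a two-cycle, since $\Psi$ has no nonzero fixed point.

For $f(u)=u+u^3$ there is no transition. The map

$$\Psi(u)=\frac{\gamma P^2}{1+\gamma P^2}\cdot\frac{2u^3}{1+3u^2}$$

is increasing, and $0\le\Psi(u)/u\le2/3$. Hence $v^*=1$, and the radius is bounded below for each $\alpha>1$ and each $v<1$.

**EXAMPLE 4.6 (deterministic designs).** Suppose that $A^TA=I$ and $h_i=\|a_i\|^2$, and that distinct unit vectors $a_i/\|a_i\|$ have inner products $O(n^{-1/2})$. Equiangular tight frames with $m=2n$ have this property. Gershgorin's theorem gives (2.7) with $K$ of order $\sqrt n$. For a regular family and $v<v^*$, Theorem 3.1 yields a radius of order at least $n^{1/4}$.

## 5 Conclusions

For regular componentwise nonlinearities and restricted isometry designs with recurring types, the scalar quantity (1.4) separates two regimes of the inexact Gauss-Newton method at zero residual. Above it, the radius has the order that Lipschitz estimates predict. Below it, the radius is larger by a factor of order at least $\sqrt K$, which is $\sqrt n$ for Gaussian designs.

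Three cases remain open. The first is the critical value $v=v^*$, apart from Theorem 3.2(b). The second is a residual whose entries are not small. The third is convergence for types that are not regular, such as $e^u-1$, for which $d(u)/u\to0$ as $u\to+\infty$.
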